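# From Instability to Universality: Approximating Any Functional Connectivity in Small Excitatory–Inhibitory Circuits with Weak Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stimuli change the functional connectivity of a circuit without changing its synapses. We ask how far this effect can go in the firing-rate model of Fasoli, Cattani and Panzeri, with $N\ge3$ neurons, equal time constants, no self-connections and weak independent noise. For two classes of circuits we prove a dichotomy governed by the sign of a Lyapunov exponent. If the exponent is negative, the activity is nearly Gaussian under every stimulus, and correlations stay away from $\pm1$. If it is positive, then for any target law on $\mathbb R^N$, any accuracy, and all sufficiently weak noise, a deterministic time-dependent stimulus makes the joint law of **all** the membrane potentials approximate the target, at some time and after centering and rescaling. The amplitude of the stimulus is bounded independently of the target and of the noise.

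The first class is the all-to-all excitatory–inhibitory circuit, driven only by its **two** population stimuli. We assume slightly different thresholds and cross-coupling at least as strong as self-coupling, and we exclude one parameter range with exactly two inhibitory neurons. The second class consists of individually stimulated networks whose weight matrix is invertible, strongly connected and not skew-symmetrizable, and contains a reciprocal excitatory–inhibitory pair.

## Author Summary

Strong stimuli decorrelate the neurons of a small circuit, while stimuli near a bifurcation correlate them. We show that alternating between saturation and instability can do much more. An instability amplifies the intrinsic noise, and brief departures from saturation reshape its distribution. In the circuits described above, if the noise is weak enough, any pattern of statistical dependence can be approximated in this way, with no plasticity, feedback control or auxiliary neurons.

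## 1 Introduction

Functional connectivity is the set of statistical dependencies among neurons [1]. Ginzburg and Sompolinsky related it to the bifurcations of large networks [2]. Fasoli, Cattani and Panzeri developed the corresponding theory for small circuits [3], building on their bifurcation analysis [4]. By linearizing at stable equilibria, they found weak correlations for strong stimuli (*local chaos*), strong correlations near saddle-node and Andronov-Hopf bifurcations, and anti-correlations near branching points.

Their results raise the question of which functional connectivities a fixed anatomy can express. For constant stimuli the linear theory depends only on the $N$ neuronal gains, against $N(N-1)/2$ correlations, and its laws are all Gaussian. We show that both restrictions can disappear for time-dependent stimuli in the nonlinear model. In particular, the ten-neuron circuit of [3], with distinct thresholds and weak enough noise, approximates every law on $\mathbb R^{10}$, up to location and scale, under its two stimuli $I_E(t)$, $I_I(t)$.

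Earlier work on prescribed correlations designs the matrix of a linear network [5, 6]. Universality theorems for neural differential equations use the weights as controls [7], and those for fixed weights and adjustable biases let the number of neurons grow [8]. The closest mathematical results concern the control of diffeomorphisms, for driftless systems [9] and for conservative control-affine systems [10, 11]. Here the size and weights are fixed, the drift is dissipative, the gains are bounded, and there may be only two additive controls.

Our proofs adapt several known ideas. These are the theory of semigroups in semisimple Lie groups [12–14], Koenigs linearization, the renormalization of a passage near a saddle to a Hénon-like map [15], and the generation of polynomial maps by shears, due to Andersén [16] and Derksen (see [17]).

Sec. 2 defines the model. Sec. 3 states the theorems and derives them from a general criterion, which is proved in the Supplementary Materials. Sec. 4 discusses their scope.

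## 2 Materials and Methods

### 2.1 The Firing-Rate Network Model

We study Eq. (1) of [3] with unit time constants and independent noise:

$$dV=\big(-V+W\mathscr A(V)+I(t)\big)\,dt+\sigma\,d\mathscr B,\qquad 
\mathscr A_j(V_j)=\frac{\nu_j}{2}\Bigg[1+\frac{\frac{\Lambda_j}{2}(V_j-\theta_j)}{\sqrt{1+\frac{\Lambda_j^2}{4}(V_j-\theta_j)^2}}\Bigg].\tag{1}$$

Here $N\ge3$, $W_{jj}=0$, $\nu_j,\Lambda_j>0$, and $V(0)$ is deterministic. A *stimulus* is a deterministic, locally bounded function $I$ with values in a subspace $\mathcal E$. For *individual stimuli*, $\mathcal E=\mathbb R^N$. For *population stimuli*, $\mathcal E$ consists of the vectors that are constant on each population.

We write $V^0$ for the noiseless solution, and $D(v)=\operatorname{diag}(\mathscr A_j'(v_j))$. The Jacobian $-\mathrm{Id}+WD(V^0(t))$ has fundamental matrix $\Phi(t,s)$. The maximal gain of neuron $j$ is $\bar d_j=\nu_j\Lambda_j/4$.

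Let $\dot u=-u+I$ with $u(0)=0$. Then $U=V^0-u$ satisfies

$$\dot U=-U+W\mathscr A(U+u).\tag{2}$$

Every Lipschitz function $u$ with values in $\mathcal E$ and $u(0)=0$ arises from a stimulus.

The *two-population circuit* has $N_E\ge2$ excitatory and $N_I\ge2$ inhibitory neurons. For $i\ne j$ in populations $\alpha,\beta$, we set $W_{ij}=w_{\alpha\beta}=J_{\alpha\beta}/(N-1)$, and we assume

$$J_{EE},J_{IE}>0>J_{EI},J_{II},\qquad \gamma:=\frac{J_{EI}J_{IE}}{J_{EE}J_{II}}\ge1.\tag{3}$$

The parameters $\nu,\Lambda$ depend only on the population. The thresholds lie within $\delta$ of nominal values $\theta_E,\theta_I$. We set

$$\beta_E=(N_E-1)w_{EE}\bar d_E,\qquad \beta_I=|w_{II}|\bar d_I.$$

The inequalities $\beta_E>1$ and $\beta_I>1$ are the saddle-node and branching-point conditions (16) and (18) of [3]. The reduced Jacobian is

$$\mathcal J^{\mathcal R}(d_E,d_I)=-\mathrm{Id}+\begin{pmatrix}(N_E-1)w_{EE}d_E&N_Iw_{EI}d_I\\ N_Ew_{IE}d_E&(N_I-1)w_{II}d_I\end{pmatrix}.$$

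The *exponent* of a compact family of matrices is $\lim_{t\to\infty}t^{-1}\log\sup\|\Phi(t,0)\|$, where the supremum runs over linear systems with measurable coefficients in the family. If it is negative, all these systems decay at a uniform exponential rate. If it is positive, some periodic system in the family is *unstable*, meaning that it has a Floquet multiplier of modulus greater than one. This follows from the Berger–Wang theorem [18], which states that the joint and generalized spectral radii of a bounded set of matrices coincide.

Let $\mathcal L$ be the exponent of $\{-\mathrm{Id}+W\operatorname{diag}(d):0\le d_j\le\bar d_j\}$, and $\mathcal L^{\mathcal R}$ that of $\{\mathcal J^{\mathcal R}(d_E,d_I):0\le d_\alpha\le\bar d_\alpha\}$.

### 2.2 Measures of Functional Connectivity

We measure functional connectivity by the whole joint law of $V(T)$ across trials. Let $\mathsf d_r$ be the Wasserstein distance of order $r\in[1,\infty)$.

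A network is **universal** if, for every initial state, there is $I_{\max}<\infty$ with the following property. For every $r$, every law $P$ on $\mathbb R^N$ with finite $r$th moment, every $\varepsilon>0$, and all sufficiently small $\sigma>0$, there are a stimulus with $|I|\le I_{\max}$, a time $T$, a vector $m$ and a number $\rho>0$ such that

$$\mathsf d_r\Big(\operatorname{Law}\frac{V(T)-m}{\rho},\,P\Big)<\varepsilon.$$

Taking $r=2$ shows that every $N\times N$ correlation matrix can then be approximated.

A network is **rigid** if, for every initial state, there is $C$ with the following property. For all stimuli, all $T\ge1$ and all $\sigma>0$, the vector $(V(T)-V^0(T))/\sigma$ is within $C\sigma$ in $L^2$ of a centered Gaussian vector with covariance between $C^{-1}\mathrm{Id}$ and $C\,\mathrm{Id}$. For weak noise, its correlations are then uniformly bounded away from $\pm1$.

## 3 Results

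**Theorem 1 (two stimuli).** *Consider a two-population circuit satisfying (3), under population stimuli. Let $\mathcal L^*=\max(\mathcal L^{\mathcal R},\beta_I-1)$. For all sufficiently small $\delta$, and all thresholds that are pairwise distinct within each population:*

*(a) if $\mathcal L^*<0$, the circuit is rigid;*

*(b) if $\mathcal L^*>0$, the circuit is universal, except possibly when $N_I=2$, $\beta_I>1$ and $\beta_E\le1$ hold together.*

*In particular, it is universal if $\beta_E>1$, or if $\beta_I>1$ and $N_I\ge3$. For the parameters of Table 1 of [3], one can take $\delta=1$.*

Distinct thresholds are necessary. Two identical neurons with equal initial potentials have equal variances under every population stimulus.

**Theorem 2 (general anatomy).** *Suppose that $W$ is invertible, that its directed graph is strongly connected, that $W_{ij}W_{ji}<0$ for some pair $i,j$, and that $W\Delta$ is not skew-symmetric for any invertible diagonal $\Delta$. Under individual stimuli, the network (1) is rigid if $\mathcal L<0$ and universal if $\mathcal L>0$.*

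For example, $\mathcal L>0$ whenever some constant stimulus produces a local bifurcation at which no neuron is exactly at threshold. Indeed, $WD$ then has an eigenvalue of real part $1$, and all gains can be multiplied by a factor greater than one.

Both theorems rest on two conditions, which correspond to the two regimes of [3].

**(C)** The matrices $WD(v)$, $v\in\mathcal E$, generate the Lie algebra $\mathfrak{sl}_N(\mathbb R)$. The semigroup $S$ generated by $e^{tWD(v)}$, $t\ge0$, is dense in $\mathrm{SL}_N(\mathbb R)$.

**(U)** For every initial state, some bounded stimulus makes the Jacobian along $V^0$ converge exponentially fast to an unstable periodic (or constant) matrix function.

**Proposition 3.** *Under individual or population stimuli, (C) and (U) imply universality.*

We verify (C) in SubSec. 3.1 and (U) in SubSec. 3.2. Rigidity is proved in SubSec. 3.3.

### 3.1 Local Chaos

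Under strong hyperpolarization the neurons decouple, and the noiseless flow shrinks every distribution without changing its shape. A brief excursion to the potentials $v$ deforms the shape in the direction $WD(v)$. Condition (C) says that these deformations generate all linear ones.

We use two published theorems.

- *McLaughlin [19].* An irreducible subgroup of $\mathrm{SL}_N(\mathbb R)$ generated by groups $\{\mathrm{Id}+t\Xi:t\in\mathbb R\}$, with $\Xi$ nilpotent of rank one, is either $\mathrm{SL}_N(\mathbb R)$ or the group of a symplectic form.
- *Krener [20].* If a family of matrices generates $\mathfrak{sl}_N$, then some product $\prod_i e^{t_iX_i}$, with $X_i$ in the family, is a submersion at some positive times $(t_i)$. The total time can be taken arbitrarily small.

#### 3.1.1 The Lie Algebra

The two-population matrix satisfies the hypotheses on $W$ in Theorem 2. Its eigenvalues are $-w_{EE}$, $-w_{II}$ and those of $\mathrm{Id}+\mathcal J^{\mathcal R}(1,1)$, so it is invertible by (3). If $W\Delta$ were skew-symmetric, then $W_{ij}W_{jk}W_{ki}=-W_{ji}W_{kj}W_{ik}$ for distinct $i,j,k$. But these two products are nonzero and have the same sign.

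In both theorems the matrices $D(v)$ span all diagonal matrices. For population stimuli, this holds because $\mathscr A'$ vanishes at infinity and its distinct translates are linearly independent, as the Fourier transform shows. So it suffices to prove that the matrices $\Xi_j=We_je_j^T$ generate $\mathfrak{sl}_N$.

A nonzero subspace invariant under all $\Xi_j$ contains a column of $W$. By strong connectivity it contains every column, so it is $\mathbb R^N$. If the groups $e^{t\Xi_j}$ preserved a symplectic form $\Omega$, each $\Omega\Xi_j$ would be symmetric. Then $\Omega W$ would be diagonal and $W(\Omega W)^{-1}=\Omega^{-1}$ skew-symmetric, which is excluded. McLaughlin's theorem gives the claim.

For density we use the closed convex cone

$$\mathfrak w=\{X\in\mathfrak{sl}_N:\ e^{tX}\in\overline S\text{ for all }t\ge0\}.$$

#### 3.1.2 Population Stimuli

Order eigenvalues by decreasing modulus. The next lemma belongs to the theory of San Martin and Tonelli [12]. We include a proof in Sec. S1.

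**Lemma 4.** *Let $\Sigma$ be an open subsemigroup of $\mathrm{SL}_N(\mathbb R)$. If for each $1\le k<N$ it contains an element with $|\lambda_k|=|\lambda_{k+1}|$, then $\Sigma=\mathrm{SL}_N(\mathbb R)$.*

Send the potential of one population to $-\infty$, and integrate $WD(v)$ over the potential of the other. Since $\int\mathscr A_j'=\nu_j$ is constant within each population, $\mathfrak w$ contains

$$Z_x=W\operatorname{diag}\big(x\,w_{EE}^{-1}\mathrm{Id}_{N_E},\ |w_{II}|^{-1}\mathrm{Id}_{N_I}\big),\qquad x>0.$$

The eigenvalues of $Z_x$ are $-x$ and $1$, with multiplicities $N_E-1$ and $N_I-1$, and a pair with sum $(N_E-1)x-(N_I-1)$ and discriminant

$$\big((N_E-1)x+N_I-1\big)^2-4\gamma N_EN_Ix.$$

- At $x=\frac{N_I-1}{N_E+1}$ the discriminant is $4N_Ex(N_Ex-\gamma N_I)<0$, and the pair has real part $-x$.
- At $x=\frac{N_I+1}{N_E-1}$ it is $4N_I(N_I-\gamma N_Ex)<0$, and the pair has real part $1$.

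By convexity, the discriminant is negative on a slightly larger closed interval. Along it, a simple nonreal pair travels from the left of all the other eigenvalues to their right.

Fix a small $t>0$. By Krener's theorem, choose $h\in\Sigma:=\operatorname{int}\overline S$ close enough to $\mathrm{Id}$. Then $he^{tZ_x}\in\Sigma$ has a continuous eigenvalue $z(x)$, of minimal modulus at one end of the interval and maximal modulus at the other. For each $k$, the closed nonempty sets $\{x:|z|\ge|\lambda_k|\}$ and $\{x:|z|\le|\lambda_{k+1}|\}$ cover the interval, so they meet. Lemma 4 gives (C).

#### 3.1.3 Individual Stimuli

We use a saturation argument in the style of [13]; see [14] for related results. All $\Xi_j$ now belong to $\mathfrak w$. The set $\mathfrak h=\mathfrak w\cap(-\mathfrak w)$ is a Lie algebra, and conjugation by $\exp\mathfrak h$ preserves $\mathfrak w$.

Let $W_{ij}W_{ji}<0$, and write $\mathbb R^N=\Pi\oplus\Pi'$ with $\Pi=\operatorname{span}(We_i,We_j)$ and $\Pi'=\{x_i=x_j=0\}$. The matrix $\Xi_i+\Xi_j$ vanishes on $\Pi'$ and has nonzero imaginary eigenvalues on $\Pi$, so its flow is periodic. Hence $\Xi_i,\Xi_j\in\mathfrak h$, and $\mathfrak h$ contains $\mathfrak s=\mathfrak{sl}(\Pi)$.

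Decompose $\mathfrak{sl}_N=\mathfrak s\oplus\mathfrak m\oplus\mathfrak z$, where $\mathfrak m$ consists of the off-diagonal blocks and $\mathfrak z$ is the centralizer of $\mathfrak s$. Conjugation by $\operatorname{diag}(t,t^{-1})\in \mathrm{SL}(\Pi)$ splits $\mathfrak m$ into two parts, which it multiplies by $t^{\pm1}$.

Take $X\in\mathfrak w$. Conjugating $X-X_{\mathfrak s}$, rescaling, and letting $t\to\infty$ or $t\to0$ puts both parts of $X_{\mathfrak m}$ in $\mathfrak w$. Conjugation by $-\mathrm{Id}_\Pi$ reverses their signs. Thus $X_{\mathfrak m}\in\mathfrak h$ and $X_{\mathfrak z}\in\mathfrak w$.

For $Y\in\mathfrak h\cap\mathfrak m$, apply this conclusion to $e^{tY}X_{\mathfrak z}e^{-tY}$ and differentiate at $t=0$. We get $[Y,X_{\mathfrak z}]\in\mathfrak h\cap\mathfrak m$. The algebra generated by $\mathfrak s$ and $\mathfrak h\cap\mathfrak m$ is therefore normalized by $\mathfrak w$, so it is a nonzero ideal of the simple algebra $\mathfrak{sl}_N$. Hence $\mathfrak h=\mathfrak{sl}_N$, which gives (C).

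### 3.2 Beyond Critical Slowing Down

For individual stimuli with $\mathcal L>0$, take an unstable periodic path of gains. Approximate it in $L^1$ by $D(\mu(t))$, with $\mu$ smooth and periodic. A bounded stimulus makes $V^0(t)=\mu(t)$ for $t\ge1$, and this proves (U).

With population stimuli, we can prescribe the noiseless potential $\mu_\alpha(t)$ of one neuron in each population. We choose the neuron $\star$ with the lowest threshold. Every other neuron of that population then obeys

$$\dot V_j^0-\dot\mu_\alpha=g_\star(\mu_\alpha)-g_j(V_j^0),\qquad g_j(V)=V+w_{\alpha\alpha}\mathscr A_j(V).\tag{4}$$

We may start with all $V^0_j$ as close to $\mu_\alpha(0)$ as we wish. Indeed, by (2), a long and strong hyperpolarization brings $U$ near $0$, and a fast change of $u$ hardly moves $U$. Below, $g_\alpha$ denotes the function $g_j$ at the nominal threshold. The next three cases cover Theorem 1(b).

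#### 3.2.1 Saddle-Node and Andronov-Hopf Bifurcations

Either bifurcation on the homogeneous branch requires $\beta_E>1$, since otherwise $\mathcal J^{\mathcal R}$ has negative trace and positive determinant at all positive gains.

Suppose that $\beta_E>1$. Take $\mu_E=\theta_E$, and take $\mu_I$ constant and very negative. The reduced Jacobian is then unstable, and $g_\alpha'(\mu_\alpha)>0$. For small $\delta$, Eq. (4) contracts near $\mu_\alpha$, so $V^0_j$ converges exponentially to $\mu_\alpha+O(\delta)$. The limiting Jacobian is within $O(\delta)$ of the nominal one, which contains the reduced system as an invariant subsystem. This proves (U).

In Table 1 of [3], $\gamma>1$, $\beta_E=35/9$ and $\Lambda_E=2$. Let $\delta=1$. Excitatory neurons have $g_j'\ge1$, so (4) converges exponentially. At the limit, $V_j^0-\theta_j$ lies between $\theta_E-\theta_\star$ and $\theta_E-\theta_j$, hence in $[-1,1]$. The nonnegative excitatory block of $WD$ then has row sums at least $2^{-3/2}\cdot35/9>1$, so its Perron eigenvalue exceeds $1$. For $\mu_I$ sufficiently negative, the inhibitory equations (4) also contract, and their gains are arbitrarily small. Thus (U) holds with $\delta=1$.

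#### 3.2.2 Periodically Driven Instabilities

Suppose that $\beta_I\le1$ and $\mathcal L^{\mathcal R}>0$. By $L^1$ approximation, there is a smooth periodic path $(\mu_E,\mu_I)$, with $\mu_I<\theta_I$, along which the nominal reduced system is unstable. Again $g_\alpha'(\mu_\alpha(t))>0$. So $V_j^0$ converges exponentially to a periodic function within $O(\delta)$ of $\mu_\alpha$, and (U) follows as before.

#### 3.2.3 Branching-Point Bifurcations

Suppose that $\beta_I>1$ and $N_I\ge3$. Then $g_I$ has a nondegenerate local maximum. Choose a constant $\mu_I$ slightly to its right, and let $\mu'$ be the point to its left with $g_I(\mu')=g_I(\mu_I)$. For some small $s>0$,

$$d:=|w_{II}|\mathscr A_I'(\mu_I)=1+s,\qquad d':=|w_{II}|\mathscr A_I'(\mu')=1-s+O(s^2).$$

For small $\delta$, we have $g_\star\ge g_\star(\mu_I)$ on an interval $[\mu'+O(\delta),\mu_I]$. Also $g_j>g_\star$ for every other inhibitory neuron, because $\theta_j>\theta_\star$. By (4), such a neuron, started close enough to $\mu_I$, descends to a stable equilibrium $\mu'+O(\delta)$ and converges exponentially.

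Take $\mu_E$ constant and very negative, so that the excitatory potentials converge and their gains are negligible. The limiting Jacobian is then close to a block-triangular matrix whose inhibitory block acts on vectors $(x,y,\dots,y)$ by

$$\begin{pmatrix}-1&-(N_I-1)d'\\-d&-1-(N_I-2)d'\end{pmatrix}.$$

Its determinant is $-(N_I-2)s+O(s^2)<0$, so it has a positive eigenvalue. This proves (U).

### 3.3 The Gaussian Regime

Let $X=V-V^0$. We first show that $dX=\mathcal J(t)X\,dt+\sigma\,d\mathscr B$ for a bounded random matrix $\mathcal J$ whose propagators have norm at most $Ce^{-c(t-s)}$, with deterministic constants independent of the stimulus. If $\mathcal L<0$, this follows from the mean value theorem.

Now suppose that $\mathcal L^*<0$. Since $\beta_I<1$, Eq. (4) gives $V_j^0-V_\star^0=O(\delta)$ after a transient whose length does not depend on the stimulus. From then on, with $Y_j=X_j-X_\star$,

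$$\mathscr A_j(V_j^0+X_j)-\mathscr A_j(V_j^0)=d_j'Y_j+(d_\alpha+O(\delta))X_\star,$$

where $d_j',d_\alpha\in[0,\bar d_\alpha]$ are difference quotients of $\mathscr A_j$ and $\mathscr A_\star$. Up to $O(\delta)$, the system is therefore block-triangular. One diagonal block is $\mathcal J^{\mathcal R}(d_E,d_I)$, and the others are the scalars $-1-w_{\alpha\alpha}d_j'\le\beta_I-1$. All blocks are uniformly stable, and Gronwall's inequality gives the bound for small $\delta$. In both cases the same bound holds for $\Phi$.

Let $dO=-O\,dt+d\mathscr B$ with $O(0)=0$. Then

$$\frac{d}{dt}(X-\sigma O)=\mathcal J(X-\sigma O)+\sigma(\mathcal J+\mathrm{Id})O,$$

so $\|X(t)\|_{L^4}\le C\sigma$ for all $t$. Taylor's formula gives

$$X(t)=\sigma Z(t)+\int_0^t\Phi(t,s)\,\mathcal R(s)\,ds,\qquad |\mathcal R|\le C|X|^2,\qquad Z(t)=\int_0^t\Phi(t,s)\,d\mathscr B(s).\tag{5}$$

Hence $\|X(T)-\sigma Z(T)\|_{L^2}\le C\sigma^2$. The covariance $\int_0^T\Phi(T,s)\Phi(T,s)^Tds$ of $Z(T)$ is bounded above by stability. It is bounded below by the contribution of $[T-1,T]$, because the Jacobian is bounded. This proves rigidity, and completes the deduction of Theorems 1 and 2 from Proposition 3 and Lemma 4. ∎

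## 4 Discussion

### 4.1 Anatomy and Functional Connectivity

In [3], each bifurcation has its own correlation pattern. Under the hypotheses of Theorem 1, time-dependent stimuli can use any of these bifurcations to approximate every pattern. The equal-time correlations of such a circuit therefore carry no signature of its anatomy unless the stimulus history or the noise level is constrained.

The theorem also sharpens the discussion of drugs in [3]. A change of weights that takes $\mathcal L^*$ from positive to negative, within the range covered, reduces the weak-noise repertoire from all laws to nondegenerate Gaussian ones.

### 4.2 Future Directions

Our results are existence theorems for weak noise. The stimulus depends on $\sigma$, and the target is approximated at one time, not in a stationary state. We give no estimates for $T$, $\rho$ or the admissible $\sigma$, and the construction may require $\rho$ and $\sigma$ to be very small. We do not treat unequal time constants, a zero exponent, or the exceptional case of Theorem 1(b).

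## Supplementary Materials

Sec. S1 proves Lemma 4. The remaining sections prove Proposition 3, and assume (C) and (U). Sec. S2 constructs a stimulus that shrinks distributions without deforming them, and Sec. S3 amplifies the noise. Sec. S4 obtains nonlinear deformations, and Sec. S5 combines these tools.

### S1 Open Semigroups

*Proof of Lemma 4.* We use the following observation.

$(*)$ Every $g\in\mathrm{SL}_N$ is a limit of elements that have the same eigenvalue moduli and have a power that is diagonalizable with positive eigenvalues.

To see this, write $g$ as a direct sum of companion matrices. In each one, move the roots along their circles, symmetrically under conjugation, to distinct nearby points with arguments in $\pi\mathbb Q$.

Call a complete flag *attracting* if it is spanned, in decreasing order, by the eigenvectors of an element of $\Sigma$ with distinct positive eigenvalues. For $g$ fixing a flag $\xi$, let $\operatorname{dg}_\xi(g)$ list the logarithms of the moduli of its diagonal entries in an adapted basis. The set

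$$\mathcal O_\xi=\{\operatorname{dg}_\xi(g):g\in\Sigma,\ g\xi=\xi\}$$

is an open additive semigroup in $\mathfrak a=\{x:\sum x_i=0\}$. Let $\mathcal C_\xi$ be the closed convex cone that it generates.

If $\xi,\xi'$ are attracting, some $s\in\Sigma$ maps $\xi$ to $\xi'$. Indeed, let $h\in\Sigma$ define $\xi'$. The open set $\Sigma\xi$ meets the dense basin of $\xi'$ under $h$. Powers of $h$ bring such a flag close to $\xi'$, and an element near $h$ then maps it onto $\xi'$. Choose also $s'\in\Sigma$ with $s'\xi'=\xi$. For $g\in\Sigma$ fixing $\xi'$,

$$\operatorname{dg}_\xi(s'g^ns)=n\operatorname{dg}_{\xi'}(g)+\operatorname{dg}_\xi(s's).$$

So $\mathcal C_\xi$ is the same cone $\mathcal C$ for all attracting flags.

Fix $k$. By $(*)$, $\Sigma$ contains an element that is diagonal in some basis, with positive nonincreasing entries that are equal in positions $k$ and $k+1$. Perturbing it shows that the flag $\xi$ of this basis is attracting. So is every flag that differs from $\xi$ only in its $k$th subspace. If $g\in\Sigma$ fixes $\xi$ and entries $k,k+1$ of $\operatorname{dg}_\xi(g)$ differ, then $g$ fixes another such flag, for which these entries are exchanged. Thus $\mathcal C$ is invariant under every adjacent transposition.

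Averaging an interior point of $\mathcal C$ over all permutations gives $0\in\operatorname{int}\mathcal C$, so $\mathcal C=\mathfrak a$. The rational points of $\mathcal O_\xi$ then positively span $\mathfrak a$. Hence a nontrivial combination of them with nonnegative integer coefficients vanishes, and $0\in\mathcal O_\xi$. So $\Sigma$ contains an element with all eigenvalues of modulus one. By $(*)$ it contains $\mathrm{Id}$, hence a neighborhood of $\mathrm{Id}$, hence the whole connected group. ∎

### S2 Linear Deformations

A *protocol* is a bounded stimulus on an interval $[0,T]$ with $u(T)=0$. We identify it with its noiseless flow map $\Psi$, which is also the flow map of (2). Since $W_{jj}=0$, we have $\det D\Psi=e^{-NT}$. Fix a closed ball $\mathbb B$ centered at $0$, containing $V(0)$, and of radius greater than $\sup|W\mathscr A|$. Every protocol maps $\mathbb B$ into itself.

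For maps with constant positive Jacobian determinant, put

$$\widehat D\Psi=(\det D\Psi)^{-1/N}D\Psi,\qquad \Gamma_\Psi=(D\Psi)^{-1}D^2\Psi.$$

With $H=D\Psi_1(y)$, the chain rule reads

$$\Gamma_{\Psi_2\Psi_1}(y)(a,a)=\Gamma_{\Psi_1}(y)(a,a)+H^{-1}\Gamma_{\Psi_2}(\Psi_1y)(Ha,Ha).\tag{S1}$$

Call a protocol *admissible* if $|I|\le I_{\max}$. Compositions of admissible protocols are admissible.

**Lemma S1.** *There are $p\in\operatorname{int}\mathbb B$, $\kappa\in(0,1)$, and a $C^2$ embedding $\chi:\mathbb B\to\mathbb R^N$ with $\chi(p)=0$, $D\chi(p)=\mathrm{Id}$ and $\det D\chi=1$, such that the maps $G_\Psi=\chi\Psi\chi^{-1}$ have the following properties for all large $I_{\max}$.*

*(i) $G_R(x)=\kappa x$ for some admissible $R$.*

*(ii) The matrices $\widehat DG_\Psi(0)$, with $\Psi$ admissible, are dense in $\mathrm{SL}_N$.*

*(iii) For some admissible $\Psi^\sharp$, the map $G^\sharp=G_{\Psi^\sharp}$ satisfies $\Gamma_{G^\sharp}(0)(e_1,e_1)\notin\mathbb Re_1$.*

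*Proof.* A *pulse* is the time-$h$ flow of (2) with $u\equiv v\in\mathcal E$. A *silence* is the map $U\mapsto e^{-h}U$. Both are $C^2(\mathbb B)$ limits of protocols. To see this, take $u=v$ or $u=-L\mathbf 1$, join it linearly to $0$ over time $1/L$ at both ends, and let $L\to\infty$. These approximations are continuous in $h$ and uniform on compact sets of $h>0$.

A short pulse has

$$\widehat D(0)=\mathrm{Id}+hWD(v)+O(h^2),\qquad \Gamma(0)(e_1,e_1)=h\mathscr A_1''(v_1)We_1+O(h^2).$$

By (C), $We_1\ne0$, and its first entry is zero. So we can fix a protocol $\Psi^\sharp$ with $\Gamma_{\Psi^\sharp}(0)(e_1,e_1)\notin\mathbb Re_1$.

A dense semigroup with nonempty interior is the whole group. Hence Krener's theorem, after appending factors, gives a product $\mathcal P(t)=\prod_ie^{t_iWD(v^i)}$ that equals $\mathrm{Id}$ and is a submersion at some positive times. Restrict $t$ to a small closed disc that $\mathcal P$ maps diffeomorphically onto a neighborhood of $\mathrm{Id}$. By Brouwer's theorem, every continuous map from this disc to $\mathrm{SL}_N$ that is close enough to $\mathcal P$ covers a fixed neighborhood $\mathcal N$ of $\mathrm{Id}$.

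Replace the $i$th factor by $n$ pulses of length $t_i/n$, with a silence before and after each. Take $n$ large, then the silences long, and then approximate by protocols. For any $\eta>0$ this gives a continuous family $\Psi_t$, with uniformly bounded stimuli, such that on $\mathbb B$

$$|\Psi_t|,\quad\|D\Psi_t\|,\quad\|\widehat D\Psi_t-\mathcal P(t)\|,\quad\|\Gamma_{\Psi_t}\|\ \le\ \eta.$$

The last bound follows from (S1) and the initial silence.

Each $\Psi_t$ has a unique fixed point $p_t$, which is continuous in $t$. Choose $t$ with $\widehat D\Psi_t(p_t)=\mathrm{Id}$, and put $R=\Psi_t$ and $p=p_t$. Then $DR(p)=\kappa\,\mathrm{Id}$ with $\kappa\le\eta$.

Let $\chi_k=\kappa^{-k}(R^k-p)$. Its derivative at $y$ is a product of the matrices $\widehat DR(R^jy)=\mathrm{Id}+O(\eta^{j+1})$. By (S1), $\Gamma_{\chi_k}$ is a partial sum of a series with terms $O(\eta\kappa^j)$. So $\chi_k$ converges in $C^2$ to a map $\chi$ within $O(\eta)$ of the identity, and $\chi R=\kappa\chi$. For small $\eta$, $\chi$ is an embedding, and (i) and (iii) hold.

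The map $t\mapsto\widehat DG_{\Psi_t}(0)$ is also close to $\mathcal P$, so it covers $\mathcal N$. The closure of the set in (ii) is a semigroup, because

$$\widehat DG_{\Psi_2R^k\Psi_1}(0)\to\widehat DG_{\Psi_2}(0)\,\widehat DG_{\Psi_1}(0)\qquad(k\to\infty).$$

It contains $\mathcal N$, so it is $\mathrm{SL}_N$. ∎

### S3 Amplification of the Noise

**Lemma S2.** *For each initial state there are $C$ and a function $\omega(t)=(1+t)^{n_0}e^{\lambda t}$, with $\lambda>0$ and $n_0\ge0$, such that the following holds. For every $T\ge1$, some protocol of duration $T$, bounded independently of $T$, satisfies*

$$\|\Phi(t,s)\|\le C\omega(t-s)\quad(0\le s\le t\le T),\qquad \|\Phi(T,0)\|\ge\omega(T)/C.$$

*Proof.* By Floquet theory, the limiting system in (U) has $\|\Phi_\infty(t,s)\|\asymp\omega(t-s)$ for such an $\omega$. For $s\le\tau\le t$ we have $\omega(t-\tau)\omega(\tau-s)\le(1+\tau)^{n_0}\omega(t-s)$. Since the Jacobian converges exponentially, variation of constants gives

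$$\sup_{t\ge s}\frac{\|\Phi(t,s)-\Phi_\infty(t,s)\|}{\omega(t-s)}\to0\qquad(s\to\infty).$$

The Jacobian is bounded, so time intervals of bounded length affect only the constants. Use the stimulus of (U) until time $T-1$, and then bring $u$ linearly to $0$. ∎

We now fix $I_{\max}$ so large that Lemma S1 holds and that these protocols are admissible for the two initial states $V(0)$ and $p$.

Since $\omega(t-h)\le e^{-\lambda h}\omega(t)$, we have $\int_0^t\omega(t-s)\omega(s)^kds\le C\omega(t)^k$ for $k=2,3$. Suppose that $X(t)=X_1(t)+\int_0^t\Phi(t,s)\,O(|X(s)|^2)\,ds$, with $|X_1(t)|\le\zeta\omega(t)$ and $\zeta\omega(T)$ small. A continuity argument then gives

$$|X(t)-X_1(t)|\le C\zeta^2\omega(t)^2\qquad(t\le T).\tag{S2}$$

**Lemma S3.** *For every $\eta>0$ there are admissible protocols, of durations $T_\sigma$, with the following property. Every sequence $\sigma\to0$ has a subsequence along which $V(T_\sigma)$ converges, in every $\mathsf d_r$, to a law on $\mathbb B$ with no atom of mass greater than $\eta$.*

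*Proof.* Fix a small $a>0$, and use Lemma S2 with $\sigma\omega(T)=a$. Integration by parts in (5) gives $|Z(t)|\le\Upsilon\omega(t)$, where

$$\Upsilon=\sup_t e^{-\lambda t}|\mathscr B(t)|+C\int_0^\infty e^{-\lambda s}|\mathscr B(s)|\,ds$$

is almost surely finite and does not depend on $T$. By (S2), $|X(T)-\sigma Z(T)|\le Ca^{3/2}$ on the event $\{\Upsilon\le a^{-1/4}\}$.

The contribution of $s\in[0,1]$ shows that $\operatorname{Cov}Z(T)\succeq C^{-1}\Phi(T,0)\Phi(T,0)^T$. So the Gaussian vector $\sigma Z(T)$ has standard deviation at least $a/C$ in some direction. Every ball of radius $a^{3/2}$ therefore contains $V(T)$ with probability at most

$$\mathbb P(\Upsilon>a^{-1/4})+Ca^{1/2}.$$

This is less than $\eta$ for small $a$, uniformly in $\sigma$.

Finally, $V(T)-\sigma O(T)\in\mathbb B$, with $O$ as in SubSec. 3.3. This gives compactness in every $\mathsf d_r$, and shows that all limits are supported in $\mathbb B$. ∎

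### S4 Nonlinear Deformations

A *homothety* is a map $x\mapsto\rho(x+b)$ with $\rho>0$. Let $\mathcal G$ be the class of continuous maps $F:\mathbb R^N\to\mathbb R^N$ with the following property. For every compact $K$, every homothety $\alpha$ with $\alpha(K)\subset\chi(\mathbb B)$, and every $\varepsilon>0$, there are an admissible $\Psi$ and a homothety $\alpha'$ such that

$$\sup_K|\alpha'^{-1}G_\Psi\alpha-F|<\varepsilon.$$

The class $\mathcal G$ contains the homotheties, and is closed under composition and locally uniform limits. Moreover,

$$G_{\Psi R^k}(x)=G_\Psi(0)+\kappa^kDG_\Psi(0)x+o(\kappa^k).$$

By Lemma S1(ii), $\mathcal G$ therefore contains every affine map with nonnegative determinant.

**Lemma S4.** *$\mathcal G$ contains a map $x\mapsto x+Q(x,x)$, where $Q\ne0$ is symmetric and bilinear, and $Q(Q(x,y),z)=0$ for all $x,y,z$.*

*Proof. Step 1: renormalization.* Let $\Psi_n$ be the protocols of Lemma S2 for the initial state $p$, with durations $T_n\to\infty$. Put

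$$L_n=D\Psi_n(p),\qquad\rho_n=\|L_n\|^{-2}\|L_n^{-1}\|^{-1}.$$

We have $\|L_n\|\asymp\omega(T_n)$, and the determinant gives $\|L_n^{-1}\|\ge e^{T_n}$. With $f=-\mathrm{Id}+W\mathscr A$,

$$D^2\Psi_n(p)(x,y)=\int_0^{T_n}\Phi(T_n,s)\,D^2f(V^0(s))\big(\Phi(s,0)x,\Phi(s,0)y\big)\,ds.$$

At $s=T_n-h$, the integrand is at most $C\omega(h)e^{-2\lambda h}\|L_n\|^2|x||y|$. So, along a subsequence,

$$\Psi_n(p)\to q,\qquad\frac{L_n}{\|L_n\|}\to M,\qquad\frac{L_n^{-1}}{\|L_n^{-1}\|}\to M',\qquad\frac{D^2\Psi_n(p)}{\|L_n\|^2}\to A.$$

Here $M,M'\ne0$ and $MM'=M'M=0$. For fixed $h$ and $z$,

$$\Phi(T_n-h,0)\frac{L_n^{-1}z}{\|L_n^{-1}\|}=\frac{\Phi(T_n,T_n-h)^{-1}z}{\|L_n^{-1}\|}\to0.$$

Dominated convergence therefore gives $A(\cdot,M'z)=0$.

Inserting (S2) into Taylor's formula for $f$ shows that, when $|y|\|L_n\|$ is small,

$$\Psi_n(p+y)=\Psi_n(p)+L_ny+\tfrac12D^2\Psi_n(p)(y,y)+O(|y|^3\|L_n\|^3).$$

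Fix an admissible $\Psi$, and put $G_n=G_{\Psi\Psi_n}$ and $H_n=DG_n(0)$. Expand $\chi\Psi$ to second order at $\Psi_n(p)$. Since $\rho_n\|L_n\|\to0$ and $\chi^{-1}(\rho_nx)=p+\rho_n(x+o(1))$, we obtain, locally uniformly,

$$\rho_n^{-1}H_n^{-1}\big[G_n(\rho_nx)-G_n(0)\big]\to x+Q(x,x),\tag{S3}$$

where

$$Q(x,y)=\tfrac12M'\big[A(x,y)+\Gamma_{\chi\Psi}(q)(Mx,My)\big].$$

The values of $Q$ lie in the range of $M'$, and $Q(\cdot,M'z)=0$. Hence $Q(Q(x,y),z)=0$.

*Step 2: $Q\ne0$ for some $\Psi$.* Suppose not. Choose $a\ne0$ in the range of $M$ and a nonzero row $\ell$ of $M'$, so that $\ell a=0$. Then $\ell\,\Gamma_{\chi\Psi}(q)(a,a)$ does not depend on $\Psi$.

For an admissible $\Psi_0$, compare $\Psi=R^k\Psi_0R^k$ with $\Psi^\sharp\Psi$ using (S1), and let $k\to\infty$. Since $\chi\Psi(q)\to0$, we get

$$\ell H^{-1}\,\Gamma_{G^\sharp}(0)(Ha,Ha)=0,\qquad H=\widehat DG_{\Psi_0}(0)\,D\chi(q).$$

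By Lemma S1(ii), this holds for all $H\in\mathrm{SL}_N$. Since $N\ge3$, we can arrange that $Ha=e_1$ and that $\ell H^{-1}$ is any nonzero covector annihilating $e_1$. This contradicts Lemma S1(iii).

*Step 3: arbitrary location and scale.* Fix $\Psi$ with $Q\ne0$, and let $F_c(x)=x+cQ(x,x)$. Then $F_cF_{c'}=F_{c+c'}$, and

$$F_1(c(x+b))=F_1(cb)+c\big(\mathrm{Id}+2cQ(b,\cdot)\big)F_c(x),\tag{S4}$$

where the matrix in parentheses is unipotent.

Take $K$, $\alpha(x)=\rho(x+b)$ and an integer $j\ge1$. For large $n$, choose $k_n$ with $\kappa^{k_n}\rho/\rho_n\in[\kappa^{j+1},\kappa^j]$. Along a subsequence these numbers converge to some $c$. By (S3) and (S4), $G_n(\kappa^{k_n}\alpha(x))$ is an orientation-preserving affine image of $F_c(x)+o(1)$ on $K$. For fixed $n$, that affine map can be undone to any accuracy, because its inverse belongs to $\mathcal G$.

So, from any $K$ and $\alpha$, we can approximate $F_c$ to any accuracy for some $c\in[\kappa^{j+1},\kappa^j]$. Repeat this until the sum of the $c$'s lies in $[1,1+\kappa^j]$. At most $\kappa^{-j-1}+1$ steps are needed, so the total error can be made arbitrarily small. Letting $j\to\infty$ gives $F_1\in\mathcal G$. ∎

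**Lemma S5.** *For every covector $\ell$ and all continuous $\varphi_1,\dots,\varphi_N:\mathbb R\to\mathbb R$, the class $\mathcal G$ contains*

$$F(x)=\big(\varphi_1(\varphi_2(\ell x)),\ \varphi_2(\ell x),\ \dots,\ \varphi_N(\ell x)\big).$$

*Proof.* Choose $a$ with $Q(a,a)\ne0$. By Lemma S4, $a$ and $Q(a,a)$ are independent. After a linear conjugation of positive determinant, we may assume that $Q(e_1,e_1)=e_2$. Let $\Delta_t=t^{-3}\operatorname{diag}(t,t^{-1},1,\dots,1)$. Then

$$\Delta_t^{-1}F_1(\Delta_tx)\to x+x_1^2e_2\qquad(t\to\infty).$$

By conjugation, $\mathcal G$ contains every shear $x+(\ell x)^2v$ with $\ell v=0$. By polarization, it contains $x\pm x_1x_2e_3$.

A commutator of $x+x_1^ke_2$ and $x+x_1x_2e_3$ is $x+x_1^{k+1}e_3$. Induction, composition and the Weierstrass theorem now give every shear $x+\varphi(\ell x)v$ with $\varphi$ continuous and $\ell v=0$.

To obtain $F$, apply $x\mapsto(\ell x)e_1$, add $\varphi_j(x_1)e_j$ for $j\ge2$, set the first coordinate to zero, and add $\varphi_1(x_2)e_1$. ∎

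### S5 Functional Connectivity

*Proof of Proposition 3.* Fix $P$, $r$ and $\varepsilon$. By density, we may assume that $P=\sum_{k=1}^n\pi_k\delta_{y^k}$, where the points $y^k$ have distinct second coordinates. Apply Lemma S3 with a small $\eta$, and let $Y$ have one of the limiting laws.

Let $Y'$ be an independent copy of $Y$. By Fubini's theorem, almost every covector $\ell$ satisfies

$$\mathbb P\big(\ell\chi(Y)=\ell\chi(Y')\big)=\mathbb P(Y=Y')\le\eta.$$

For such an $\ell$, the atoms of $\ell\chi(Y)$ have mass at most $\sqrt\eta$. Cut the line, at points that are not atoms, into $n$ intervals of masses $\pi_k+O(\sqrt\eta)$.

For $j\ge2$, let $\varphi_j$ equal $y_j^k$ on the $k$th interval, except very near the cuts. Let $\varphi_1(y_2^k)=y_1^k$. Take all these functions continuous and bounded by $\max_k|y^k|$. If $\eta$ is small enough, depending only on $P$, $r$ and $\varepsilon$, the map $F$ of Lemma S5 satisfies

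$$\mathsf d_r\big(\operatorname{Law}F(\chi(Y)),P\big)<\varepsilon/2.$$

Apply the definition of $\mathcal G$ with $K=\chi(\mathbb B)$ and $\alpha=\mathrm{Id}$, and call the resulting protocol $\Psi$. Uniformly on $\mathbb B$,

$$R^k\Psi(y)=p+\kappa^k\big(G_\Psi(\chi(y))+o(1)\big).$$

So for large $k$ there are $m$ and $\rho>0$ such that the law of $(R^k\Psi(Y)-m)/\rho$ is at distance less than $\varepsilon$ from $P$.

Append the admissible protocol $R^k\Psi$, which does not depend on $\sigma$, to the protocol of Lemma S3. The drift in (1) is globally Lipschitz. By Gronwall's inequality, the final state therefore converges in $\mathsf d_r$ to $R^k\Psi(Y)$ along the chosen subsequence.

Thus every sequence $\sigma\to0$ has a subsequence along which the required stimulus eventually exists. It follows that such a stimulus exists for all sufficiently small $\sigma$. ∎
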